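# CONVEXITY AND UNIQUENESS FOR THE MODIFIED OUTPUT LEAST-SQUARES WITH NONLINEAR PARAMETERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The modified output least-squares (MOLS) functional is convex when the unknown parameter enters an elliptic problem linearly. Jadamba, Khan, Kahler, and Sama extended it to coefficients $\sigma(a)$ and gave a sufficient condition for convexity. We settle the convexity question for the scalar Dirichlet problem with pointwise bounds in dimension at least two: for any fixed nonzero source and data, the functional is convex if and only if $\sigma$ is affine. We then prove uniqueness without convexity. In the plane, take an $H^1$ penalty, a bounded and uniformly positive source, $\sigma\in C^3$ with $\sigma'\ne0$, an exact parameter in $H^{1+\varepsilon}$, and data bounded in $W^{1,t}$ with $t>2$. The minimizer is unique if the regularization parameter $\kappa$ is small and the $H^1$ noise level satisfies $\delta^2\le c\kappa/|\log\kappa|$. Under an explicit inequality for $\sigma$, valid for $e^a$ and $a^3$, it is the only stationary point in the whole admissible set. An example shows that the noise bound in this last statement is, in general, optimal up to the constant. We also obtain Lipschitz stability and quasi-optimal discretization estimates.

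2020 *Mathematics Subject Classification.* 35R30, 49N45, 65J20, 65N21.

*Key words and phrases.* Inverse problems, regularization, modified output least-squares, convexity, stationary points.

## 1. INTRODUCTION

The coefficients of a partial differential equation are often known functions of the physical quantity that one wants to estimate. A permeability, for instance, is commonly described through its logarithm. When the estimate is computed by optimization, such a nonlinearity can create stationary points that are not minimizers.

Our model is the boundary value problem

$$-\nabla\cdot(\sigma(a)\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $a$ takes values in an interval $I=[s_-,s_+]$ with $s_-<s_+$, and $\sigma:I\to(0,\infty)$ is continuous. The parameter $a$ is to be recovered from a measurement $z$ of $u$.

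The most common objective is the output least-squares (OLS) functional $\|u(a)-z\|^2$. Stability of its minimizers was studied by Colonius and Kunisch [6] and by Chavent and Kunisch [4]. Ito and Jin [11] derived error bounds from source conditions and assumed second-order conditions, and Kaltenbacher [14] gave conditions for convexity at a regularized solution. Bonito et al. [2] proved Hölder stability of the coefficient, and Jin and Zhou [13] obtained corresponding finite element estimates for global minimizers. For semilinear control problems, a criterion for a stationary point to be the global minimizer is given in [1].

Knowles [15] showed that measuring the misfit in the energy norm gives a convex functional when $\sigma(a)=a$. Gockenbach and Khan [7] placed this fact in an abstract framework. Let $B$ be a Banach space, $V$ a Hilbert space, and $m\in V^*$. Let $T:B\times V\times V\to\mathbb R$ be a bounded trilinear form, symmetric in its last two arguments. Given a convex set $A\subset B$ and a map $\sigma:A\to B$ with bounded range such that $T(\sigma(a),v,v)\ge\alpha\|v\|_V^2$ for some $\alpha>0$, define $u(a)\in V$ by

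$$T(\sigma(a),u(a),v)=m(v),\quad\text{for every }v\in V. \tag{1.2}$$

For (1.1) we take $B=L^\infty(\Omega)$, $V=H_0^1(\Omega)$, and $T(p,u,v)=\int_\Omega p\nabla u\cdot\nabla v$. For $z\in V$ and a Hilbert space $H\supset A$, the MOLS functional and its regularization are

$$J(a)=\tfrac12T(\sigma(a),u(a)-z,u(a)-z),\qquad J_\kappa(a)=J(a)+\kappa\|a\|_H^2. \tag{1.3}$$

Nonlinear maps $\sigma$ were introduced in this setting by Jadamba, Khan, Kahler, and Sama [12]. They computed two derivatives of $J$ and deduced a sufficient condition for convexity [12, Theorem 2.6 and Remark 2.7]. For $H$ compactly embedded in $B$, they proved that $J_\kappa$ has a minimizer and that a subsequence of discrete minimizers converges [12, Theorems 2.2 and 3.1]. They left open the stability under perturbations of the data.

Our objective is to determine exactly when $J$ is convex, and what remains true when it is not.

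For (1.1) with $d\ge2$, $m\ne0$ and $z\ne0$, Theorem 2.3 shows that $J$ is convex on the smooth $I$-valued functions only when $\sigma$ is affine. Related results for tracking functionals [5, 17] are free to choose the target. Here the source and the data are arbitrary and fixed.

Theorem 3.4 treats (1.1) in the plane with $H=H^1(\Omega)$, a positive source and $\sigma'\neq0$, under mild regularity assumptions. It gives a unique minimizer when $\kappa$ is small and the noise level satisfies $\delta^2\le c_0\kappa/|\log\kappa|$. Under inequality (3.10) for $\sigma$, there is no other stationary point in $A$, although $J_\kappa$ is nonconvex unless $\sigma$ is affine. No source condition and no restriction to a ball are needed. Theorem 5.1 shows that this noise level cannot be improved in general.

Theorem 3.2 gives a unique minimizer in the abstract framework of [12], for small $\kappa$ and $\delta^2=O(\kappa)$, under identifiability and structural assumptions on $\sigma$. In both settings the minimizer depends Lipschitz continuously on the data (Corollary 3.6), and the whole family of discrete minimizers converges in $H$ with an error bound (Theorem 4.1).

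## 2. A DIFFERENCE FORMULA AND THE CHARACTERIZATION OF CONVEXITY

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. For two parameters $a,b$ we use throughout the abbreviations

$$e=b-a,\qquad p=\sigma(b)-\sigma(a),\qquad w=u(b)-u(a).$$

We begin with an integrated form of the derivative formulas in [7, 12]. It requires no differentiability.

**Lemma 2.1.** *For all $a,b\in A$ and $v\in V$,*

$$T(\sigma(b),w,v)=-T(p,u(a),v), \tag{2.1}$$

$$J(b)-J(a)=\tfrac12T(p,z+u(a),z-u(a))+\tfrac12T(\sigma(b),w,w). \tag{2.2}$$

*Proof.* Subtracting the two state equations gives (2.1). By (1.2) we also have

$$J(a)=\tfrac12m(u(a))-m(z)+\tfrac12T(\sigma(a),z,z) \tag{2.3}$$

and $T(\sigma(b),w,w)=m(u(b))-m(u(a))+T(p,u(a),u(a))$. These two identities give (2.2). □

For the rest of this section we consider (1.1) with $d\ge2$ and $m\in H^{-1}(\Omega)$. Let $A_\infty$ be the set of measurable functions $\Omega\to I$. By (2.1) and dominated convergence, $u$ and $J$ are continuous on $A_\infty$ under almost everywhere convergence.

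We shall vary the parameter on thin plates, a device that goes back to Lurie's work on optimal design [16]. For a point $x_0$ and a unit vector $n$, put

$$P=x_0+rP_\tau,\qquad P_\tau=\{y:\ |y\cdot n|<\tau,\ |y-(y\cdot n)n|<1\}.$$

**Lemma 2.2.** *Let $a\in A_\infty$, and let $x_0\in\Omega$ be an $L^2$-Lebesgue point of $\sigma(a)$ and $\nabla u(a)$, with values $q_0$ and $E$. Given $s\in I$, let $b=s$ on $P$ and $b=a$ elsewhere, and set $\lambda=(q_0/\sigma(s)-1)\,E\cdot n$. Then*

$$\lim_{\tau\to0}\ \limsup_{r\to0}\ |P|^{-1}\|\nabla w-\lambda 1_Pn\|_2^2=0.$$

*Proof.* We may assume that $x_0=0$ and that $n$ is the last coordinate vector. Let $D$ be the unit ball of $\mathbb R^{d-1}$. Given $\varepsilon>0$, choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\|\chi(\cdot,0)-1_D\|_{L^2(\mathbb R^{d-1})}<\varepsilon|D|^{1/2}$, and set

$$\varphi_\tau(y)=\chi(y)\max\{-\tau,\min\{y_d,\tau\}\}.$$

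The gradient of $\varphi_\tau$ differs from $\chi1_{\{|y_d|<\tau\}}n$ by $O(\tau)$ in $L^2$, while $|P_\tau|=2\tau|D|$. Hence, for small $\tau$ and $r$, the function $\varphi(x)=r\varphi_\tau(x/r)$ lies in $V$ and satisfies $\|\nabla\varphi-1_Pn\|_2\le\varepsilon|P|^{1/2}$.

By the choice of $\lambda$, the vector $j=(\sigma(s)-q_0)E+\lambda\sigma(s)n$ is orthogonal to $n$. Therefore the divergence-free field $F=(n\cdot\nabla\varphi)j-(j\cdot\nabla\varphi)n$ satisfies $\|F-1_Pj\|_2\le2|j|\varepsilon|P|^{1/2}$. By (2.1),

$$\int_\Omega\sigma(b)\nabla(w-\lambda\varphi)\cdot\nabla v=-\int_\Omega Y\cdot\nabla v,\quad\text{for every }v\in V,$$

where

$$Y=1_P\big[(\sigma(s)-\sigma(a))\nabla u(a)-(\sigma(s)-q_0)E\big]+\lambda\sigma(b)(\nabla\varphi-1_Pn)+(1_Pj-F).$$

For fixed $\tau$, the first term is $o(|P|^{1/2})$ in $L^2$ as $r\to0$. The other two are at most $C\varepsilon|P|^{1/2}$. Taking $v=w-\lambda\varphi$ proves the claim. □

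The following result answers the convexity question.

**Theorem 2.3.** *Consider (1.1) with $d\ge2$ and continuous $\sigma:I\to(0,\infty)$. Fix $m\in H^{-1}(\Omega)\setminus\{0\}$ and $z\in H_0^1(\Omega)\setminus\{0\}$. Then $J$ is convex on $C^\infty(\overline\Omega;I)$ if and only if $\sigma$ is affine on $I$.*

*Proof.* If $\sigma$ is affine, (2.2) shows that $J$ has a supporting affine function at every point, so it is convex. Conversely, suppose that $J$ is convex on the smooth parameters. By mollification it is convex on $A_\infty$. Put $G_a=|\nabla z|^2-|\nabla u(a)|^2$.

*Step 1.* Take $x_0$ as in Lemma 2.2, assume it is also a Lebesgue point of $G_a$, and choose $n\perp E$. Then $\lambda=0$. Since $b$ depends affinely on $s$, the function $s\mapsto2|P|^{-1}(J(b)-J(a))$ is convex. By (2.2) and Lemma 2.2, it approaches $(\sigma(s)-q_0)G_a(x_0)$ as $r\to0$ and then $\tau\to0$. This limit is thus convex in $s$.

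Consequently, $\sigma$ is convex if some $G_a$ is positive on a set of positive measure, and concave if some $G_a$ is negative on such a set. It suffices to show that both cases occur when $\sigma$ is not constant.

*Step 2.* Choose $s_1,s_2\in I$ with $\theta=\sigma(s_1)/\sigma(s_2)\ne1$. Say that an open interval $U$ is *attained* on a measurable set $Z\subset\Omega$ if, for some $a\in A_\infty$, the set $\{x\in Z:|\nabla u(a)(x)|\in U\}$ has positive measure. We claim that $\theta U$ is then attained on $Z$.

Let $x_0$ be a point of this set that is both a density point and a Lebesgue point. By Lemma 2.2, if $\tau$ and then $r$ are small, $\nabla u(b)$ is as close as we wish to $E+\lambda n$ on a subset of $P\cap Z$ of positive measure. Use this first with $s=s_1$ and $n\perp E$. We obtain a parameter $b$ such that $b=s_1$ and $|\nabla u(b)|\in U$ on a subset of $Z$ of positive measure. Repeat the construction on that subset, starting from $b$, with $s=s_2$ and $n$ parallel to $E$. Now $q_0=\sigma(s_1)$ and $E+\lambda n=\theta E$, which proves the claim. Since $s_1$ and $s_2$ can be exchanged, $\theta^kU$ is attained on $Z$ for every integer $k$.

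Because $m\ne0$, the interval $(1/N,\infty)$ is attained on $\{|\nabla z|\le N\}$ for some large $N$. So is $(N,\infty)$, by the claim, and hence some $G_a$ is negative on a set of positive measure. Because $z\ne0$, the interval $(-N,N)$ is attained on $\{|\nabla z|\ge1/N\}$ for some large $N$. So is $(-1/N,1/N)$, and hence some $G_a$ is positive on a set of positive measure. □

**Remark 2.4.** A violated convexity inequality involves three smooth parameters and survives small perturbations. Hence, for a nonaffine $\sigma$ and a Sobolev penalty, $J_\kappa$ is nonconvex for all small $\kappa$ and all data near a given nonzero state. This is the regime of the next section.

## 3. UNIQUE SOLVABILITY AND STABILITY OF THE REGULARIZED PROBLEM

Fix an exact parameter $a^\dagger\in A$, and set $u^\dagger=u(a^\dagger)$ and $\delta=\|z-u^\dagger\|_V$. The constants $c,C>0$ below do not depend on $\kappa$, $z$, $a$ or $b$.

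Assume that the derivative of $\sigma$ at $a$ in the directions $A-a$ exists in $B$ and is given by a linear map $\sigma'(a)$. Then (2.2) gives, as in [12],

$$J_\kappa'(a)\xi=\tfrac12T(\sigma'(a)\xi,z+u(a),z-u(a))+2\kappa(a,\xi)_H.$$

We call $a\in A$ *stationary* if $J_\kappa'(a)(b-a)\ge0$ for every $b\in A$. Local minimizers are stationary. We use the following assumption, which makes $J$ invex in the sense of Hanson [10].

**(A1)** For $a,b\in A$ there is $\eta=\eta(a,b)$, a nonnegative multiple of an element of $A-a$, such that $\sigma'(a)\eta=p$.

Distances are measured by $\rho_\kappa(a,b)^2=\|w\|_V^2+\kappa\|e\|_H^2$.

**Lemma 3.1.** *Assume (A1), and let $a$ be stationary. Then $J_\kappa'(a)\eta\ge0$ and*

$$\tfrac\alpha2\|u(a)-u^\dagger\|_V^2-2\kappa(a,\eta(a,a^\dagger))_H\le C\delta^2. \tag{3.1}$$

*If moreover*

$$2|(a,\eta-e)_H|\le\tfrac12\|e\|_H^2+\tfrac{\alpha}{4\kappa}\|w\|_V^2,\quad\text{for every }b\in A, \tag{3.2}$$

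*then $a$ is the only minimizer of $J_\kappa$ on $A$, and*

$$c\,\rho_\kappa(a,b)^2\le J_\kappa(b)-J_\kappa(a)-J_\kappa'(a)\eta\le C\rho_\kappa(a,b)^2,\quad\text{for every }b\in A. \tag{3.3}$$

*Proof.* The sign of $J_\kappa'(a)\eta$ follows from (A1). Formula (2.2) reads

$$J(b)-J(a)=J_\kappa'(a)\eta-2\kappa(a,\eta)_H+\tfrac12T(\sigma(b),w,w).$$

For $b=a^\dagger$ this gives (3.1), since $J(a)\ge0$ and $J(a^\dagger)\le C\delta^2$. Adding the penalty terms yields

$$J_\kappa(b)-J_\kappa(a)-J_\kappa'(a)\eta=\tfrac12T(\sigma(b),w,w)+\kappa\|e\|_H^2-2\kappa(a,\eta-e)_H,$$

and the remaining assertions follow. □

The only indefinite term is of lower order in $e$, and we control it by compactness. Define $Sp=T(p,u^\dagger,\cdot)\in V^*$. Suppose that $H$ is compactly embedded in a Banach space $X$ on which $S$ is bounded, and that $S$ is injective on $H$. Then for every $\tau>0$ we have Ehrling's inequality

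$$\|p\|_X\le\tau\|p\|_H+C_\tau\|Sp\|_{V^*},\quad\text{for every }p\in H. \tag{3.4}$$

Otherwise there would be a sequence, bounded in $H$, with $\|p_j\|_X=1$ and $Sp_j\to0$. A weak cluster point would be a nonzero element of the kernel.

We first work in the framework of [12], with two more assumptions.

**(A2)** $\sigma(A)\subset H$, and for every $M$ there is $C_M$ such that, for $a,b\in A$ with $\|a\|_H\le M$,

$$\|p\|_H\le C_M\|e\|_H,\qquad\|\eta-e\|_H\le C_M\|p\|_B\|e\|_H.$$

**(A3)** $S$ is injective on $H$.

**Theorem 3.2.** *Let $H$ be compactly embedded in $B$, let $A$ be closed and convex in $H$, and let $\sigma$ be continuous in the norm of $B$. Assume (A1)–(A3). For every $K>0$ there is $\kappa_0>0$ such that, if $0<\kappa\le\kappa_0$ and $\delta^2\le K\kappa$, then $J_\kappa$ has exactly one minimizer $a$ on $A$. It satisfies (3.3), and every stationary point of $H$-norm at most $K$ equals $a$.*

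*Proof.* By Lemma 2.1, $J$ is continuous in the norm of $B$, so a minimizer exists by the direct method. Every minimizer satisfies $\kappa\|a\|_H^2\le J_\kappa(a^\dagger)\le C\kappa$. It therefore suffices to verify (3.2) for stationary points with $\|a\|_H\le M$, where $M$ is fixed.

By (A2), $\eta(a,a^\dagger)$ is bounded in $H$. Hence (3.1) gives $\|u(a)-u^\dagger\|_V\le C\sqrt\kappa$, and (2.1) gives

$$\|Sp\|_{V^*}\le C\|w\|_V+C\sqrt\kappa\|p\|_B.$$

Insert this into (3.4) with $X=B$. For $\kappa$ small in terms of $\tau$, we get $\|p\|_B\le C\tau\|e\|_H+C_\tau\|w\|_V$. By (A2),

$$2|(a,\eta-e)_H|\le C\tau\|e\|_H^2+C_\tau\|e\|_H\|w\|_V. \tag{3.5}$$

Fix $\tau$ with $C\tau\le1/4$. Young's inequality then gives (3.2) for small $\kappa$. □

**Example 3.3.** Consider (1.1) with

$$f\in L^\infty(\Omega),\qquad f\ge c_f>0,\qquad\sigma'\ne0\text{ on }I,\qquad A=H\cap A_\infty. \tag{3.6}$$

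Theorem 3.2 applies to $H=H^k(\Omega)$ if $k>d/2$ is an integer and $\sigma\in C^{k+2}(I)$. To see this, put $\eta=p/\sigma'(a)$. Taylor's formula gives

$$p=eF_1(a,b),\qquad\eta-e=e^2F_2(a,b),\qquad F_1,F_2\in C^k(I\times I). \tag{3.7}$$

The quotient $F_1(a,b)/\sigma'(a)$ lies between two positive constants. Thus $|e|\le C|p|$, and $a+\lambda\eta$ lies pointwise between $a$ and $b$ for small $\lambda>0$. This proves (A1).

For (A2), recall the Moser inequalities

$$\|v_1v_2\|_H\le C(\|v_1\|_\infty\|v_2\|_H+\|v_1\|_H\|v_2\|_\infty),\qquad\|F_i(a,b)\|_H\le C_M(1+\|e\|_H).$$

Since $\|e\|_\infty\le C\min\{1,\|e\|_H\}$, they give $\|eF_i\|_H\le C_M\|e\|_H$, and then $\|e^2F_2\|_H\le C_M\|e\|_\infty\|e\|_H$.

For (A3), we follow [2] and test the equation for $u^\dagger$ with $\phi^2u^\dagger$, where $\phi=p/\sigma(a^\dagger)$. The result is

$$2\langle Sp,\phi u^\dagger\rangle=\int_\Omega\phi^2\big(\sigma(a^\dagger)|\nabla u^\dagger|^2+fu^\dagger\big). \tag{3.8}$$

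As $u^\dagger>0$ in $\Omega$, the operator $S$ is injective.

We now turn to the $H^1$ penalty in the plane. It is not covered by Theorem 3.2, because $H^1$ is not embedded in $L^\infty$. For this penalty we can control all stationary points.

**Theorem 3.4.** *Consider (1.1) with $d=2$, $H=H^1(\Omega)$, $\sigma\in C^3(I)$ and (3.6). Let $a^\dagger\in A\cap H^{1+\varepsilon}(\Omega)$ for some $\varepsilon>0$. For every $t>2$ and $K>0$ there are $c_0,\kappa_0>0$ such that the following holds whenever*

$$0<\kappa\le\kappa_0,\qquad\|\nabla z\|_t\le K,\qquad\delta^2\le\frac{c_0\,\kappa}{|\log\kappa|}. \tag{3.9}$$

(i) *$J_\kappa$ has exactly one minimizer $a$ on $A$, and (3.3) holds.*

(ii) *This minimizer is the only stationary point in $A$, provided that*

$$\sigma'(s)^2>(\sigma(s)-\sigma(s_0))\,\sigma''(s),\quad\text{for all }s\in I,\ s_0\in a^\dagger(\overline\Omega). \tag{3.10}$$

*Proof.* A minimizer exists because $J$ is continuous under almost everywhere convergence. Assumption (A1) and formula (3.7) hold with $k=1$. Let $a$ be either a minimizer or, under (3.10), any stationary point. By Lemma 3.1, it suffices to prove (3.2).

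We use the Meyers–Gröger theorem [9] in the following form. If $t>2$ is close enough to $2$, then $\sup_{b\in A}\|\nabla u(b)\|_t<\infty$. Moreover, if $v\in H$ and $|(v,\phi)_H|\le N\|\phi\|_{W^{1,t'}}$ for all $\phi\in C^\infty(\overline\Omega)$, where $t'=t/(t-1)$, then $\|v\|_{W^{1,t}}\le CN$.

Decrease $\varepsilon$ and $t$ so that this theorem applies, $\varepsilon<1/2$, and $a^\dagger\in W^{1,t}$. Put $t^*=2t/(t-2)$, $\Lambda=|\log\kappa|$ and $y=a-a^\dagger$. We take $c_0=\tau^2$, with $\tau\in(0,1]$ fixed at the end, and $\kappa_0$ small in terms of $\tau$. The constants $C$ do not depend on $\tau$.

*Step 1: an a priori bound.* We claim that

$$\|u(a)-u^\dagger\|_V^2+\kappa\|y\|_H^2\le C\delta^2+C\kappa\big(|(a^\dagger,\psi)_H|+\|y\|_{t^*}^2\big) \tag{3.11}$$

for a function $\psi$ with $|\psi|\le C|y|$ and $\|\psi\|_H\le C\|y\|_H$. For a minimizer this follows from $J_\kappa(a)\le J_\kappa(a^\dagger)$, with $\psi=y$.

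For a stationary point, take

$$\psi=-\eta(a,a^\dagger)=\Psi(a,a^\dagger),\qquad\Psi(s,s_0)=\frac{\sigma(s)-\sigma(s_0)}{\sigma'(s)}.$$

By compactness, (3.10) says that $\partial_1\Psi\ge\nu>0$ on $I\times a^\dagger(\overline\Omega)$. Both $\Psi$ and $(\partial_1+\partial_2)\Psi$ vanish on the diagonal. Hence

$$y\psi\ge\nu y^2,\qquad|\nabla\psi-\partial_1\Psi\,\nabla y|\le C|y||\nabla a^\dagger|.$$

Since $\|y\nabla a^\dagger\|_2\le C\|y\|_{t^*}\le C\|y\|_H$, we obtain the stated bounds on $\psi$, as well as

$$(y,\psi)_H\ge\tfrac\nu2\|y\|_H^2-C\|y\|_{t^*}^2.$$

Now (3.1) gives (3.11).

As $\delta^2\le\kappa$ and $|y|\le s_+-s_-$, inequality (3.11) first yields $\|y\|_H\le C$ and $\|u(a)-u^\dagger\|_V\le C\sqrt\kappa$. For $f$ as in (3.6) and uniformly elliptic coefficients bounded in $H^1\cap L^\infty$, [2, Corollary 3.8] states that

$$\|\sigma(a)-\sigma(a^\dagger)\|_2\le C\|u(a)-u^\dagger\|_V^{1/6}.$$

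Therefore $\|y\|_2\le C\kappa^{1/12}$. The gradient maps $H^{1-\varepsilon}$ boundedly into $H^{-\varepsilon}=(H^\varepsilon)^*$ [8, Section 1.4], so interpolation gives

$$|(a^\dagger,\psi)_H|\le C\|\psi\|_2^\varepsilon\|\psi\|_H^{1-\varepsilon}.$$

Also $\|y\|_{t^*}\le C\|y\|_2^{2/t^*}$. The bracket in (3.11) is thus at most $C\kappa^\gamma$ for some $\gamma>0$. For small $\kappa$ we conclude that

$$\|u(a)-u^\dagger\|_V^2+\kappa\|y\|_H^2\le C\tau^2\kappa/\Lambda. \tag{3.12}$$

*Step 2: higher integrability.* Stationarity means that $\int\nabla a\cdot\nabla(b-a)\ge\int g\,(b-a)$ for all $b\in A$, where

$$g=-a-\frac{\sigma'(a)}{4\kappa}\big(|\nabla z|^2-|\nabla u(a)|^2\big),\qquad\|g\|_{t/2}\le\frac C\kappa.$$

We derive a bound of Lewy–Stampacchia type. Let $\phi\ge0$ be Lipschitz and let $\chi_j=\min\{1,j(s_+-a)\}$. Then $a+\lambda\phi\chi_j\in A$ for small $\lambda>0$, and $\nabla a\cdot\nabla\chi_j\le0$. Hence

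$$\int_\Omega\chi_j\nabla a\cdot\nabla\phi\ge-\int_\Omega|g|\phi.$$

Since $\nabla a=0$ almost everywhere on $\{a=s_+\}$, we have $\chi_j\nabla a\to\nabla a$ in $L^2$. The direction $-\phi\min\{1,j(a-s_-)\}$ gives the corresponding upper bound. Splitting a general Lipschitz $\phi$ into its positive and negative parts, we get $|\int\nabla a\cdot\nabla\phi|\le\int|g||\phi|$.

We have $W^{1,t'}\subset L^{t^*}\subset L^{t/(t-2)}$, and the last space is dual to $L^{t/2}$. The Meyers–Gröger theorem therefore gives $\|\nabla y\|_t\le C/\kappa$.

*Step 3: a logarithmic estimate.* In the spirit of Brezis and Gallouët [3], we claim that

$$\|vF\|_2\le C\sqrt\Lambda\,\|v\|_H\big(\|F\|_2+\kappa^2\|F\|_t\big),\quad\text{for }v\in H,\ F\in L^t. \tag{3.13}$$

Let $\theta=t^*/\Lambda$, which is less than $1$ for small $\kappa$. Hölder's inequality gives $\|vF\|_2\le\|v\|_\Lambda\|F\|_2^{1-\theta}\|F\|_t^\theta$. In the plane, $\|v\|_\Lambda\le C\sqrt\Lambda\|v\|_H$. Since $\kappa^{-2\theta}=\exp(2t^*)$, the claim follows.

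Combining (3.13) with Steps 1 and 2, we obtain

$$\|v\nabla y\|_2\le C\tau\|v\|_H,\qquad\|v\nabla(u(a)-u^\dagger)\|_2+\|v\nabla(z-u^\dagger)\|_2\le C\sqrt\kappa\|v\|_H. \tag{3.14}$$

*Step 4: the remainder.* Let $b\in A$ be arbitrary. By (3.14),

$$\|e\nabla a\|_2\le C\tau\|e\|_H+C\|e\|_{t^*}\le C\|e\|_H.$$

Since $\nabla p=\sigma'(b)\nabla e+(\sigma'(b)-\sigma'(a))\nabla a$, it follows that $\|p\|_H\le C\|e\|_H$. By (2.1) and (3.14),

$$\|Sp\|_{V^*}\le C\|w\|_V+C\sqrt\kappa\|e\|_H.$$

The operator $S$ is bounded on $L^{t^*}$, and it is injective on $H$. Indeed, $a^\dagger$ and $u^\dagger$ lie in $W^{1,t}$, so (3.8) extends by density from smooth $\phi$ to all $\phi\in H$. Apply (3.4) with $X=L^{t^*}$ and use $|e|\le C|p|$. For small $\kappa$ we get

$$\|e\|_{t^*}+\|e\nabla a\|_2\le C\tau\|e\|_H+C_\tau\|w\|_V.$$

Finally, (3.7) gives $|\eta-e|\le Ce^2$ and $|\nabla(\eta-e)|\le C(|e||\nabla e|+e^2|\nabla a|)$. Thus

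$$|(a,\eta-e)_H|\le C\|e\|_H\big(\|e\|_{t^*}+\|e\nabla a\|_2\big).$$

This proves (3.5). Fixing $\tau$ and then $\kappa_0$ as before gives (3.2). □

**Remark 3.5.** Condition (3.10) holds on every interval on which $\sigma$ is convex and log-concave with $\sigma'\ne0$, since then $0\le\sigma\sigma''\le\sigma'^2$. This covers $\exp(s)$, and $s^k$ with $k\ge1$ on $I\subset(0,\infty)$, with no restriction on the contrast. For $\sigma(s)=1/s$ the condition reads $2s_->\max a^\dagger$. The experiments in [12] use $s$, $s^3$ and $1/s$ with $1.5\le a^\dagger\le1.9$. All three maps satisfy (3.10) if $s_->0.95$.

We can now answer the stability question of [12] in both settings. For the OLS, a bound of the same form is derived from an assumed growth condition in [11, Lemma 2.3].

**Corollary 3.6.** *Let $z_1,z_2$ both satisfy the hypotheses of Theorem 3.2, or both those of Theorem 3.4, with the same $\kappa$. The corresponding minimizers satisfy*

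$$\|u(a_1)-u(a_2)\|_V+\sqrt\kappa\,\|a_1-a_2\|_H\le C\|z_1-z_2\|_V.$$

*Proof.* Let $p=\sigma(a_2)-\sigma(a_1)$ and $\zeta=z_1-z_2$. Adding the two inequalities (3.3) and using (2.3) gives

$$2c\,\rho_\kappa(a_1,a_2)^2\le T(p,u(a_1),\zeta)+\tfrac12T(p,z_1+z_2-2u(a_1),\zeta).$$

By (2.1), the first term is at most $C\|u(a_1)-u(a_2)\|_V\|\zeta\|_V$. The second is at most $C\sqrt\kappa\|p\|_H\|\zeta\|_V$. In Theorem 3.2 this follows from $\|z_i-u(a_1)\|_V\le C\sqrt\kappa$, and in Theorem 3.4 from (3.14). As $\|p\|_H\le C\|a_1-a_2\|_H$, the right-hand side is at most $C\rho_\kappa(a_1,a_2)\|\zeta\|_V$. □

## 4. FINITE DIMENSIONAL APPROXIMATION

We use the scheme of [12, Section 3]. Let $V_h\subset V$ and $B_h\subset H\cap B$ be finite dimensional subspaces, and let $A_h=B_h\cap A$ be nonempty. Write $E_h(v)=\operatorname{dist}_V(v,V_h)$. Assume that $E_h(v)\to0$ for every $v\in V$ and that $\operatorname{dist}_H(b,A_h)\to0$ for every $b\in A$. With $u_h(b)\in V_h$ denoting the Galerkin solution of (1.2), the discrete problem is

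$$\min_{b\in A_h}J^h(b):=\tfrac12T(\sigma(b),u_h(b)-z,u_h(b)-z)+\kappa\|b\|_H^2. \tag{4.1}$$

It is solvable, since $J^h$ is continuous and coercive. The next result replaces subsequential convergence by an estimate of Céa–Falk type.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2 or Theorem 3.4(i), let $a$ minimize $J_\kappa$ and let $a_h$ be any solution of (4.1). There is $h_0=h_0(\kappa,z)>0$ such that, for $h\le h_0$,*

$$\|u_h(a_h)-u(a)\|_V^2+\kappa\|a_h-a\|_H^2\le C\Big[E_h(u(a))^2+E_h(z)^2+\inf_{b\in A_h}\big(\rho_\kappa(a,b)^2+J_\kappa'(a)\eta(a,b)\big)\Big],$$

*with $C$ independent of $h$, $\kappa$ and $z$. The right-hand side tends to zero, so $a_h\to a$ in $H$.*

*Proof.* For $b\in A$, put $\zeta=u(b)-u_h(b)$. Galerkin orthogonality gives

$$J^h(b)-J_\kappa(b)=T(\sigma(b),\zeta,z-v_h)-\tfrac12T(\sigma(b),\zeta,\zeta),\quad\text{for every }v_h\in V_h.$$

By Céa's lemma, $\|\zeta\|_V\le CE_h(u(b))$. Hence (3.3) and the minimality of $a_h$ yield, for every $b\in A_h$,

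$$c\,\rho_\kappa(a,a_h)^2\le J_\kappa(b)-J_\kappa(a)+C\big[E_h(u(a_h))^2+E_h(u(b))^2+E_h(z)^2\big]. \tag{4.2}$$

Comparison with approximations of $a$ shows that $\|a_h-a\|_H\le M$ for small $h$ and some $M=M(\kappa,z)$. We claim that

$$\mathcal K=\Big\{\frac{u(b)-u(a)}{\|b-a\|_H}:\ b\in A,\ 0<\|b-a\|_H\le M\Big\}$$

is relatively compact in $V$. By (2.1), a sequence $(w_j)$ in $\mathcal K$ solves

$$T(\sigma(b_j),w_j,\cdot)=-T(p_j,u(a),\cdot),\qquad p_j=\frac{\sigma(b_j)-\sigma(a)}{\|b_j-a\|_H}.$$

In both settings, $\sigma(b_j)$ and $p_j$ are bounded in $H$. In the setting of Theorem 3.2, they converge in $B$ along a subsequence. In that of Theorem 3.4, along a subsequence, $\sigma(b_j)$ converges boundedly almost everywhere and $p_j$ converges in $L^{t^*}$, so $p_j\nabla u(a)$ converges in $L^2$. In either case, uniform coercivity shows that $w_j$ converges in $V$ along this subsequence.

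It follows that $\omega_h=\sup_{v\in\mathcal K}E_h(v)\to0$. We now insert

$$E_h(u(a_h))\le E_h(u(a))+\omega_h\|a_h-a\|_H,\qquad E_h(u(b))\le E_h(u(a))+\rho_\kappa(a,b)$$

into (4.2). Once $\omega_h^2/\kappa$ is small, the term containing $\omega_h$ is absorbed on the left. The upper bound in (3.3) and Céa's lemma for $u_h(a_h)$ give the estimate. By (3.3), the infimum is at most $C\inf_{b\in A_h}(J_\kappa(b)-J_\kappa(a))$, which tends to zero by continuity. □

**Remark 4.2.** In the setting of Theorem 3.4, take continuous piecewise linear elements on shape-regular meshes of a polygon. If $J_\kappa'(a)=0$ and $a,u(a),z\in H^2(\Omega)$, nodal interpolation gives

$$\|u_h(a_h)-u(a)\|_V+\sqrt\kappa\|a_h-a\|_H\le Ch\big(\|a\|_{H^2}+\|u(a)\|_{H^2}+\|z\|_{H^2}\big),\quad\text{for }h\le h_0.$$

## 5. SHARPNESS OF THE NOISE BOUND

We now test (3.9) on explicit examples. Let $\Omega$ be the unit disk, $f=2$ and $H=H^1(\Omega)$. Let $0$ be an interior point of $I$ and take $a^\dagger=0$. Assume that $\sigma\in C^3(I)$, $\sigma'\ne0$ and $\sigma(0)=1$.

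**Theorem 5.1.** *In each of the following cases, and for all small $\kappa$, there are data $z=z_\kappa$ for which $J_\kappa$ has a stationary point that is not a local minimizer. The data satisfy $\|\nabla(z_\kappa-u^\dagger)\|_\infty\to0$ as $\kappa\to0$, and the stated bound on $\delta$.*

(i) *$\sigma(s)=\sqrt{1+s}$ on $I=[-0.72,1]$, with $\delta^2\le C\kappa/|\log\kappa|$. This $\sigma$ satisfies (3.10).*

(ii) *$\sigma'(0)\sigma'''(0)>0$, with $\delta^2\le C\kappa$. If $\sigma$ and $1/\sigma$ are also convex, then $J_\kappa$ has infinitely many global minimizers. This applies to $\exp(s)$, and to $(1+s)^3$ and $1/(1+s)$ on $I\subset(-1,\infty)$.*

*Proof.* We use polar coordinates $(r,\vartheta)$. For radial $a$ we have $\nabla u(a)=-x/\sigma(a)$. Let $a\in C_c^\infty(\Omega)$ be radial, with values in the interior of $I$. Put $g=4\kappa(\Delta a-a)/\sigma'(a)$, and suppose that

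$$r^2\sigma(a)^{-2}+g\ge0. \tag{5.1}$$

Define the radial function $z$ by $z(1)=0$ and $z'=-(r^2\sigma(a)^{-2}+g)^{1/2}$. Then $|\nabla z|^2-|\nabla u(a)|^2=g$, so $J_\kappa'(a)=0$. Moreover,

$$|\nabla(z-u^\dagger)|\le|g|^{1/2}+Cr|a|. \tag{5.2}$$

Expanding (2.2) to second order, as in [12, Theorem 2.6], gives for Lipschitz $\xi$

$$J_\kappa''(a)(\xi,\xi)\le CN(\xi)^2+C\kappa\|\xi\|_2^2+2\kappa Q(\xi), \tag{5.3}$$

where

$$N(\xi)=\Big\|\nabla\cdot\Big(\frac{\sigma'(a)}{\sigma(a)}\,\xi x\Big)\Big\|_{V^*},\qquad Q(\xi)=\int_\Omega\Big(|\nabla\xi|^2+\frac{\sigma''(a)}{\sigma'(a)}\,\xi^2\Delta a\Big).$$

We choose $a$ and $\xi$ so that the right-hand side of (5.3) is negative.

(i) Condition (3.10) reduces to $1+s>1/4$, which holds on $I$. Put $R=\kappa^{1/4}$ and $L=\log(1/R)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\zeta(r)=\chi(r/R)-\chi(r/R^2),\qquad\xi(r)=\frac1L\int_r^\infty\frac{\zeta(\varrho)}{\varrho}\,d\varrho,\qquad a=-\frac7{10}\,\xi.$$

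Then $0\le\xi\le1$, and $\xi=1$ for $r\le R^2$. Also $\xi\le L^{-1}\log(2R/r)$ for $r\le2R$, and $\xi=0$ beyond. In particular, $\int r^2\xi^2\le C\kappa/L^2$.

We have $\Delta a=7\zeta'/(10Lr)$. Thus $g\ge0$ except on $R\le r\le2R$, where $g\ge-CR^2/L$. This gives (5.1) for small $\kappa$. Furthermore, $|g|\le C/L$ and $\|g\|_1\le C\kappa/L$, so (5.2) yields both assertions about the noise.

On $[R^2,2R^2]$, the function $\zeta$ increases from $0$ to $1$ and $\xi=1+O(1/L)$. On $[R,2R]$, we have $\xi=O(1/L)$. Since $\int|\nabla\xi|^2\le2\pi/L$ and $(\sigma''/\sigma')(-7/10)=-5/3$, it follows that

$$Q(\xi)\le\frac{2\pi}L\Big(1-\frac76\Big)+\frac C{L^2}.$$

The other two terms in (5.3) are at most $C\kappa/L^2$. Hence $J_\kappa''(a)(\xi,\xi)<0$ for small $\kappa$.

(ii) Fix a nonzero $\chi\in C_c^\infty(1,2)$. For a large integer $n$, set

$$R^4=K_1n^5\kappa,\qquad a=n^{-1}\chi(r/R)\cos(n^3r/R),\qquad\phi=\chi(r/R)\cos n\vartheta,\qquad\xi=\sigma'(a)\phi,$$

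where $\kappa$ is so small that $R<1/2$. The function $g$ is supported in $R\le r\le2R$, and $|g|\le C\kappa n^5R^{-2}=CR^2/K_1$. We fix $K_1$, independently of $n$ and $\kappa$, so that (5.1) holds. By (5.2), $\|\nabla(z-u^\dagger)\|_\infty\le CR$ and $\delta^2\le CR^4$.

Integration by parts gives

$$Q(\xi)=\int_\Omega\big(\sigma'(a)^2|\nabla\phi|^2-\sigma'(a)\sigma'''(a)\phi^2|\nabla a|^2\big).$$

For large $n$ we have $\sigma'(a)\sigma'''(a)\ge c$ and $\int\phi^2|\nabla a|^2\ge cn^4$. Hence $Q(\xi)\le Cn^2-cn^4$.

Put $\chi_1(\varrho)=2\chi(\varrho)+\varrho\chi'(\varrho)$, and let $e_\vartheta$ be the angular unit vector. Then

$$\nabla\cdot(\phi x)=\chi_1(r/R)\cos n\vartheta=\nabla\cdot\big(n^{-1}r\chi_1(r/R)\sin(n\vartheta)\,e_\vartheta\big).$$

Since $\sigma'(a)^2/\sigma(a)=\sigma'(0)^2+O(1/n)$, we obtain $N(\xi)^2\le CR^4n^{-2}\le C\kappa n^3$. Therefore (5.3) is at most $\kappa(Cn^3-cn^4)$, which is negative for a fixed large $n$.

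Finally, for radial $b\in A$, formula (2.3) becomes

$$J(b)=\frac12\int_\Omega\Big(\frac{r^2}{\sigma(b)}+\sigma(b)|\nabla z|^2\Big)-m(z).$$

If $\sigma$ and $1/\sigma$ are convex, then $J_\kappa$ is convex on the radial parameters, and the stationary point $a$ minimizes it there. As $a$ is not a global minimizer, no global minimizer is radial. Rotating one of them, as in [17], produces infinitely many. □

## 6. CONCLUDING REMARKS

For the scalar problem with pointwise bounds in dimension at least two, and with nonzero source and data, no nonaffine $\sigma$ preserves the convexity of the MOLS. Uniqueness, Lipschitz stability and quasi-optimal approximation nevertheless hold under the assumptions of Section 3.

Theorem 5.1(i) shows that the constant $c_0$ in Theorem 3.4(ii) cannot be taken arbitrarily large. For $\sigma(s)=\exp(s)$, our upper and lower bounds on the admissible $\delta^2$ still differ by the factor $|\log\kappa|$. We do not know whether (3.10) can be omitted, or whether Theorem 3.4(ii) has a three-dimensional analogue under a stricter noise bound.
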